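# A Short Proof of Monotone Power Allocation for a Renewable Energy Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless transmitter draws integer amounts of energy from a finite battery and maximizes its discounted throughput, with i.i.d. recharges and i.i.d. fading. Sinha and Chaporkar showed that the optimal power is non-decreasing in the battery level and in the channel gain. We give a short proof that uses neither value iteration nor any monotonicity or concavity of the optimal reward function. Two optimally run batteries, starting one unit apart, share their joint consumption evenly. They remain optimal, and their first slot gives monotonicity in the battery level. The result holds when ties are always broken downwards or always upwards, and an example shows that a convention on ties is necessary.

## I. Introduction

A transmitter that lives on solar or wind energy must decide in every slot how much of its stored energy to use. Energy spent now is unavailable when a better channel arrives, while energy kept may be lost when the battery overflows. One expects a good transmitter to spend more when its battery is fuller or its channel is better. Such a policy is described by thresholds, so it is cheap to store and to search for.

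Sinha and Chaporkar [1, Theorem 1] established this structure for a discounted Markov Decision Process (MDP) with integer energy levels and arbitrary i.i.d. recharge and fading distributions. Our contribution is a simpler proof. It also shows that one more unit in the battery raises the optimal power by at most one unit. We always take the smallest optimal power, or always the largest. The statement in [1] leaves ties unspecified, and it is false if they are broken arbitrarily.

The proofs known to us go through the optimal reward function $J^\star$. Besides [1], see Ho and Zhang [2] for a finite horizon and real-valued energy, and Mao, Cheung and Wong [3] for a discounted model. Sayedana and Mahajan [4, Sec. VI-A] summarize the method. Even in its most economical form, it has to show that:

1. the value iterates are non-decreasing in the energy;
2. given this, the battery cap and the expectation preserve concavity;
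3. maximizing over the power preserves concavity;
4. the limit $J^\star$ is therefore concave;
5. concavity orders the maximizers, by a supermodularity argument as in Topkis [5].

For integer powers, step 3 needs a rounding argument that [1] omits. We replace all five steps by one observation about two batteries and one use of the concavity of the logarithm. The shape of $J^\star$ then comes out as a corollary. Monotonicity in the channel gain is the easy half of the theorem, and there we keep the argument of [1].

Our tools have precedents. Coupling is a classical method in the control of queues; see Hajek [6]. Rounding an average both up and down is the idea of discrete midpoint convexity [7]. The closest argument we know is that of Anunrojwong, Kumar and Kumar [8, App. D.2], who average and round two optimal inventory paths to prove concavity of a hindsight value in a storage trading problem. What we add is a causal sharing rule that copes with overflow, applied to *adjacent* starting levels so that it compares the optimal actions directly.

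Section II sets up the model. Section III proves the theorem and then discusses generalizations. Section IV gives the example with ties.

## II. Formalism

### A. System definition

Time is divided into slots $n=0,1,2,\dots$. In slot $n$ the transmitter sees its battery level $\xi_n\in\{0,\dots,\xi_m\}$ and the channel gain $h_n$, which lies in a finite set $\mathcal H\subset[0,\infty)$. It spends an integer power $P_n\in\{0,\dots,\xi_n\}$ and earns $r(h_n,P_n)$, where

$$r(h,P)=\log\Big(1+\frac{hP}{N_0W}\Big),\qquad N_0W>0 .$$

A recharge $X_n\in\{0,\dots,a\}$ then arrives, and

$$\xi_{n+1}=\min(\xi_n-P_n+X_n,\ \xi_m).$$

The sequences $(h_n)$ and $(X_n)$ are i.i.d. and independent of each other. Their distributions are arbitrary.

### B. Markov Decision Process formulation

Fix $\lambda\in(0,1)$ and an initial state $(\xi,h)$. A *plan* chooses each $P_n$ as a function of $h_0,\dots,h_n$ and $X_0,\dots,X_{n-1}$. It is *feasible* if $0\le P_n\le\xi_n$ always, and its *reward* is $\mathbb E\sum_n\lambda^n r(h_n,P_n)$. The optimal reward function is the unique solution of Bellman's equation [9, Ch. 6],

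$$J^\star(\xi,h)=\max_{0\le P\le \xi}F(\xi,h,P),$$

$$F(\xi,h,P)=r(h,P)+\lambda\,\mathbb E\,J^\star\big(\min(\xi-P+X_0,\xi_m),\,h_1\big).$$

Let $M(\xi,h)$ be the set of maximizers, which we call the *optimal powers*. An optimal stationary policy $\mu^\star$ picks an element of $M(\xi,h)$ in each state.

We need only the usual meaning of these objects:

> **(B)** Every feasible plan from $(\xi,h)$ has reward at most $J^\star(\xi,h)$. The first powers of the plans that attain this bound, the *optimal plans*, are exactly the elements of $M(\xi,h)$.

Indeed, by telescoping, the reward of a feasible plan equals $J^\star(\xi,h)-\mathbb E\sum_n\lambda^n[J^\star(\xi_n,h_n)-F(\xi_n,h_n,P_n)]$. Each bracket is non-negative, and vanishes exactly when $P_n$ is an optimal power.

## III. Results

### A. Preliminary Result

The only lemma is deterministic. All batteries in it have capacity $\xi_m$ and receive the same recharges.

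**Lemma 1 (Even Sharing).** *Two batteries start at levels $x,y$ and feasibly spend $P_n$ and $Q_n$ in slot $n$. Two new batteries start at levels $u,v$ with*

$$|u-v|\le 1,\qquad u+v\ge x+y. \tag{1}$$

*In slot $n$, let the fuller new battery (the first, if they are level) spend $\lceil (P_n+Q_n)/2\rceil$, and let the other spend $\lfloor (P_n+Q_n)/2\rfloor$. Then neither new battery is ever overdrawn.*

*Proof.* We check that the current levels always satisfy (1). This suffices, because two integers that differ by at most one and have a non-negative sum are both non-negative.

In a transmission, the fuller new battery leads by 0 or 1 and spends 0 or 1 more than the other, so the gap stays at most one. Both totals fall by $P_n+Q_n$.

A recharge cannot widen the gap. As the gap is at most one, if either new battery overflows then both end up full. So the new pair either loses nothing or holds the largest possible total, and $u+v\ge x+y$ persists. ∎

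### B. Main Structural Result

**Theorem 1 (Monotonic Optimal Policy).** *Let $\mu^\star=\min M$ in every state, or $\mu^\star=\max M$ in every state. Then $\mu^\star$ is non-decreasing in both arguments. More precisely:*

1. *$\mu^\star(\xi,h^+)\ge\mu^\star(\xi,h^-)$ whenever $h^+>h^-$. This part holds however ties are broken.*
2. *$\mu^\star(\xi,h)\le\mu^\star(\xi+1,h)\le\mu^\star(\xi,h)+1$ whenever $\xi<\xi_m$.*

*Proof (Part 1).* The difference

$$d(P)=F(\xi,h^+,P)-F(\xi,h^-,P)=\log\frac{N_0W+h^+P}{N_0W+h^-P}$$

is strictly increasing in $P$. For $P^\pm\in M(\xi,h^\pm)$, adding the inequalities

$$F(\xi,h^+,P^+)\ge F(\xi,h^+,P^-),\qquad F(\xi,h^-,P^-)\ge F(\xi,h^-,P^+) \tag{2}$$

gives $d(P^+)\ge d(P^-)$. Hence $P^+\ge P^-$.

*Proof (Part 2).* Put $P=\mu^\star(\xi+1,h)$ and $Q=\mu^\star(\xi,h)$. Take optimal plans $(P_n)$ from $(\xi+1,h)$ and $(Q_n)$ from $(\xi,h)$ with $P_0=P$ and $Q_0=Q$. Run them on the same channels and recharges.

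Apply Lemma 1 with $(u,v)=(x,y)=(\xi+1,\xi)$. The sharing rule does not look ahead, so it gives two feasible plans from the same two states. Since $r$ is concave in the power, an even split earns at least as much as any other split:

$$r\big(h_n,\lceil\tfrac{P_n+Q_n}2\rceil\big)+r\big(h_n,\lfloor\tfrac{P_n+Q_n}2\rfloor\big)\ \ge\ r(h_n,P_n)+r(h_n,Q_n). \tag{3}$$

So the new plans together earn at least $J^\star(\xi+1,h)+J^\star(\xi,h)$. By (B) neither can exceed its own optimum, so both are optimal. Their first slot gives

$$\lceil\tfrac{P+Q}2\rceil\in M(\xi+1,h),\qquad \lfloor\tfrac{P+Q}2\rfloor\in M(\xi,h).$$

If $\mu^\star=\min M$, these two integers are at least $P$ and $Q$ respectively. If $\mu^\star=\max M$, they are at most $P$ and $Q$ respectively. Either pair of inequalities says that $Q\le P\le Q+1$. ∎

This completes the proof of the theorem. The two lemmas from which [1] starts now follow at no extra cost.

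**Corollary 1.** *$J^\star$ is non-decreasing in both arguments and concave in $\xi$.*

*Proof.* Lemma 1 and (3), applied to optimal plans from $(x,h)$ and $(y,h)$, show that (1) implies

$$J^\star(u,h)+J^\star(v,h)\ge J^\star(x,h)+J^\star(y,h).$$

Take $x=y=\xi$ and $u=v=\xi+1$ for monotonicity in $\xi$. Take $(x,y)=(\xi+1,\xi-1)$ and $u=v=\xi$ for concavity. Finally, $F$ is non-decreasing in $h$, and hence so is $J^\star$. ∎

### C. Possible Generalizations

*Other rewards.* Part 2 uses only that $r(h,\cdot)$ is concave. For the smallest and the largest optimal powers, Part 1 needs only that $r(h^+,P)-r(h^-,P)$ is non-decreasing in $P$. Indeed, $P^+<P^-$ would then force equality in both inequalities of (2). Both powers would be optimal in both states, contradicting either convention on ties.

*Memory.* Suppose the channels and recharges are driven by an observed finite Markov chain that the transmitter does not influence. Part 2 and its proof are unchanged if the state of that chain is held fixed in place of $h$. We make no claim about Part 1 in this setting.

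*Real-valued energy.* Let levels, powers and recharges be real, and let $r(h,\cdot)$ be continuous and concave. Then $J^\star$ is continuous in $\xi$, the sets $M$ are non-empty and compact, and (B) holds for measurable plans. Part 1 is proved as before, and monotonicity in $\xi$ needs no rounding.

Suppose optimal plans from $(\xi^+,h)$ and $(\xi^-,h)$, with $\xi^+>\xi^-$, begin with powers $P<Q$. Exchange these first powers, and from then on spend

$$\theta P_n+(1-\theta)Q_n\quad\text{and}\quad(1-\theta)P_n+\theta Q_n,\qquad \theta=\frac{\xi^+-\xi^-}{\xi^+-\xi^-+Q-P}.$$

After the first transmission, the new levels are the corresponding mixtures of the old ones. They stay at or above those mixtures because $\min(\cdot,\xi_m)$ is concave and non-decreasing, so the new plans are feasible. By concavity of $r$ their total reward is no smaller, so both are optimal. Thus $Q\in M(\xi^+,h)$ and $P\in M(\xi^-,h)$, which shows that $\min M$ and $\max M$ are non-decreasing in $\xi$.

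## IV. An Example with Ties

We show that an optimal policy with arbitrary tie-breaking can decrease in $\xi$. Take $\xi_m=6$, $X_n\equiv0$, $\mathcal H=\{1\}$ and $N_0W=1/c$. The marginal rewards

$$\delta_j=r(1,j+1)-r(1,j)=\log\frac{1+c(j+1)}{1+cj}$$

are positive and strictly decreasing in $j$. At $c=1$ we have $\delta_1^2>0.16>\delta_0\delta_3$. As $c\to\infty$, $\delta_1$ stays bounded while $\delta_0\delta_3\to\infty$. Hence some $c>1$ satisfies $\delta_1^2=\delta_0\delta_3$. Fix this $c$ and put $\lambda=\delta_1/\delta_0$, so that

$$\delta_3=\lambda\delta_1=\lambda^2\delta_0 .$$

A plan from level $\xi$ earns $\sum_n\sum_{j<P_n}\lambda^n\delta_j$, a sum of at most $\xi$ entries of the array $(\lambda^n\delta_j)$. The array decreases strictly in each index. Its four largest entries are therefore $\delta_0,\delta_1,\delta_2,\lambda\delta_0$, and the three equal entries above come next.

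The plan $(4,1,0,\dots)$ collects five largest entries, and the plan $(3,2,1,0,\dots)$ collects six. So $4\in M(5,1)$ and $3\in M(6,1)$, and some optimal policy spends less at level 6 than at level 5. Part 2 of Theorem 1 thus needs a convention on ties. When the optimal powers are unique, the convention has no effect.

## V. Conclusion

With ties broken consistently, monotonicity of the optimal power in the battery level follows from one fact: two batteries can share their load evenly without running short and without earning less. The same comparison bounds each increase of the policy by one unit and gives the concavity of the optimal reward. Once $J^\star$ is known, the policy can be tabulated by comparing just two candidate powers at each successive battery level.
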